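# Crowd cancellation at negative temperature in a mixed population Minority Game with linear payoffs and random information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the volatility of a Minority Game with $N$ agents can be lowered by a concentration $q$ of agents who use the worse of their two strategies with probability $\theta>1/2$. We treat linear payoffs and random information with $P$ patterns, taking the long-time limit first and then $N,P\to\infty$ with $P/N\to0$. For fixed $\theta\in(1/2,1)$ we prove that the lowest squared volatility is asymptotically $(1-\theta)N/4$; it becomes $o(N)$ if $\theta\to1$ slowly. The minimum is reached at the boundary of the efficient phase, which we find in closed form. This boundary is displaced from the line of mean crowd-anticrowd cancellation by the ground-state energy of a spherical spin glass with full replica symmetry breaking.

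&nbsp;

When the Minority Game (MG) [1] has many agents and few information patterns, the agents form crowds and the volatility $\sigma$ far exceeds the coin-toss value $\sqrt N/2$. Cavagna *et al.* found that noisy strategy selection can remove this excess; their model is the Thermal Minority Game (TMG) [2]. Jefferies, Hart, Johnson and Hui [3] mixed ordinary agents with a concentration $q$ of TMG agents, who use their worse strategy with probability $\theta\le1/2$. By counting mean crowd and anticrowd sizes they obtained

$$\sigma(q,\theta)=(1-2q\theta)\,\sigma(0,0).\tag{1}$$

In their phase diagram this vanishes only at the corner $q=1$, $\theta=1/2$, where fluctuations in fact keep $\sigma$ near the coin-toss value [4]. The rest of the curve $2q\theta=1$ has $\theta>1/2$, that is, negative temperature $T=2/\ln(\theta^{-1}-1)$. Coolen, Heimel and Sherrington [5] analyzed batch mixtures at positive temperature, with approximate results for $\sigma$. Zhong *et al.* [6] simulated contrarians who reverse the action of their best strategy. Closest to our setting is the mixed majority-minority game of De Martino, Giardina and Mosetti [7], which is the edge $\theta=1$. They derived a transition line from a replica ansatz and from batch dynamics.

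In this paper we ask whether the cancellation suggested by Eq. (1) can really be achieved at negative temperature, and at which concentration. We answer this for linear payoffs and random information, at infinite time and for $1\ll P\ll N$. At a suitable concentration every contribution to $\sigma^2/N$ disappears except the agents' own coin tosses. This concentration separates a phase in which the market is almost surely efficient from one in which it is predictable with positive probability. It also follows that the line of Ref. [7] is not exact in this order of limits. We use the ground-state formula of Chen and Sen [8]. Score-space energies and geometric accounts of the ordinary MG transition appear in Ref. [9], and our passage to a Gaussian spin glass follows the ideas of Ref. [10].

The game has an odd number $N$ of agents and $P$ patterns ($P=2^m$ for memory $m$, although any integer will do). Agent $i$ holds two strategies $R_i^\pm\in\{-1,1\}^P$, all drawn independently and uniformly. At time $t$ a pattern $\mu_t$ is drawn uniformly, independently of the past. Each of the $(1-q)N$ MG agents uses the strategy with the higher score. Each of the $qN$ TMG agents independently uses the lower-scoring strategy with probability $\theta$, and the higher-scoring one otherwise. Ties are broken by independent fair coins. The actions add up to $A_t$, and each strategy $R$ receives $-R^{\mu_t}A_t$ points, as in Refs. [7,11]. The score of $R$ is therefore $R\cdot x_t$, where

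$$x_0=0,\qquad x_{t+1}=x_t-A_t\,e_{\mu_t}\tag{2}$$

is a Markov chain on $\mathbb Z^P$. Put $\alpha=P/N$ and

$$v_-=\liminf_{t\to\infty}\frac1{Nt}\sum_{n<t}A_n^2,\qquad v_+=\limsup_{t\to\infty}\frac1{Nt}\sum_{n<t}A_n^2,\qquad H=\limsup_{t\to\infty}\frac{\alpha|x_t|^2}{t^2}.\tag{3}$$

Thus $v_\pm$ are the lower and upper long-time values of $4\sigma^2/N$, with $\sigma$ measured about the attendance $N/2$. Coin tossing gives $v_\pm=1$. The long-time mean of $A$ given $\mu$ is $-Px_t^\mu/t$, so $H$ is the usual predictability. The market is efficient if $H=0$.

We let $N,P\to\infty$ with $\alpha\to0$, at any rate. Both $q$ and $\theta$ may depend on $N$, and $\theta\to\theta_0\in(1/2,1]$. The distance from the cancellation curve is measured by

$$\gamma=\frac{1-2q\theta}{\sqrt{\pi\alpha}}.\tag{4}$$

Let $r=2\theta_0-1$, let $\chi\in(0,\pi/2)$ be the unique root of $\tan\chi=\chi+\pi/(2r)$, and define

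$$\gamma_c=\sqrt{\frac r\pi}\left[\frac{\sin\chi}{\sqrt{\cos\chi}}+\int_\chi^{\pi/2}\sqrt{\cos w}\;dw\right].\tag{5}$$

For example, $\gamma_c\approx0.863$ at $\theta_0=3/4$ and $\gamma_c\approx0.991$ at $\theta_0=1$. Some statements need the condition

$$\theta\le1-2\sqrt\alpha,\tag{6}$$

which eventually holds for any fixed $\theta<1$.

A statement holds *for typical strategies* if its probability over the draw of the strategies tends to one, with each $o(1)$ replaced by any fixed positive number. The phrases "almost surely" and "with positive probability" refer to the run, with the strategies held fixed.

**Theorem 1.** *In the limit just described, every choice of concentrations gives $v_-\ge1-\theta_0-o(1)$ almost surely, for typical strategies. If Eq. (6) holds, there are concentrations*

$$q=\frac{1-[\gamma_c+o(1)]\sqrt{\pi\alpha}}{2\theta}\tag{7}$$

*for which $v_+\le1-\theta_0+o(1)$ almost surely, for typical strategies.*

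**Theorem 2.** *In the same limit, suppose that $\gamma\to\gamma_0\in\mathbb R$. The following hold for typical strategies.*

*(a) If $\gamma_0>\gamma_c$, then almost surely*
$$H=0,\qquad v_-\ge1-\theta_0+\tfrac\pi6(\gamma_0-\gamma_c)^2-o(1).$$

*(b) If $\gamma_0<\gamma_c$ and Eq. (6) holds, then $|x_t|\to\infty$ almost surely, and with positive probability*
$$H\ge(\gamma_c-\gamma_0)^2-o(1),\qquad v_-\ge1-\theta_0+(\gamma_c-\gamma_0)^2-o(1).$$

*(c) If $0<\gamma_0<\gamma_c$ and Eq. (6) holds, the bounds in (b) are sharp: almost surely*
$$H\le(\gamma_c-\gamma_0)^2+o(1),\qquad v_+\le1-\theta_0+(\gamma_c-\gamma_0)^2+o(1).$$

The proof has three parts. We relate the dynamics to the minimum of a function on the sphere, we compute that minimum, and we bound the volatility from above. Constants $C$ do not depend on $N$ or $P$. The standard inequalities that we name can be found in Ref. [12].

&nbsp;

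We begin with a fixed set of strategies. Write $\omega_i=(R_i^++R_i^-)/2$, $\xi_i=(R_i^+-R_i^-)/2$ and $\Omega=\sum_i\omega_i$. Put $\lambda_i=1$ for an MG agent and $\lambda_i=1-2\theta$ for a TMG agent. With $\operatorname{sgn}0=0$, define

$$U(x)=\frac{\Omega\cdot x+\sum_i\lambda_i|\xi_i\cdot x|}{\sqrt{NP}},\qquad b(x)=\frac{\Omega+\sum_i\lambda_i\,\xi_i\operatorname{sgn}(\xi_i\cdot x)}{\sqrt{NP}}.\tag{8}$$

Let $u(x)=U(x)/|x|$ and $u_*=\min_{x\ne0}u(x)$. Since $x\cdot b(x)=U(x)$, we have $|b|\ge|u|$. At positive temperature $U$ is convex, whereas for $\theta>1/2$ the TMG agents contribute concave terms.

Given $x_t=x$ and $\mu_t=\mu$, the actions are independent and their sum has mean $\sqrt{NP}\,b^\mu(x)$. Averaging over $\mu$ gives

$$\mathbb E[x_{t+1}-x_t\mid x_t=x]=-\frac{b(x)}{\sqrt\alpha},\qquad \frac1N\mathbb E[A_t^2\mid x_t=x]=|b(x)|^2+\nu+\tau(x),\tag{9}$$

where

$$\nu=\frac1{NP}\sum_i(1-\lambda_i^2)|\xi_i|^2,\qquad \tau(x)=\frac1{NP}\sum_{i:\,\xi_i\cdot x=0}\lambda_i^2|\xi_i|^2.\tag{10}$$

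Here $\tau$ is at most the fraction of tied agents, and $\nu=2q\theta(1-\theta)+o(1)$ for typical strategies. If $\gamma$ is bounded then $2q\theta\to1$, so $\nu\to1-\theta_0$ and $N^{-1}\sum_i\lambda_i^2\to r$. By the strong law for martingales, any bounded quantity may be replaced by its conditional mean in a time average. We use this repeatedly, noting that $|A_t|\le N$.

The smoothed norm $|x|_L=(|x|^2+L^2)^{1/2}$ has Hessian at most $1/L$. By Eq. (9) its drift is at most $\max(0,-u_*)/\sqrt\alpha+N^2/(2L)$. Letting $t\to\infty$ and then $L\to\infty$ gives

$$H\le\max(0,-u_*)^2\quad\text{almost surely}.\tag{11}$$

Since $A_t$ is odd, a step can end at the origin only if $\mu_t$ is the sole nonzero coordinate of $x_t$. The fraction of time spent at the origin is thus at most $1/P$, and Eq. (9) gives

$$v_-\ge\nu+(1-1/P)\min_{x\ne0}u(x)^2\quad\text{almost surely}.\tag{12}$$

Now suppose that $u_*<0$ and that the chain is irreducible on $\mathbb Z^P$. We claim that

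$$|x_t|\to\infty\ \text{ almost surely};\qquad H=u_*^2\ \text{ and }\ v_-\ge\nu+u_*^2\ \text{ with positive probability}.\tag{13}$$

Let $x_*$ be a unit minimizer of $u$, and write $x=sx_*+z$ with $z\perp x_*$. Choose $\delta>0$ so small that, in the cone $|z|<\delta s$, each $\xi_i\cdot x$ has the sign of $\xi_i\cdot x_*$ whenever the latter is nonzero. In this cone $x_*\cdot b(x)=u_*$, while $\ell(z)=z\cdot b(x)$ does not depend on $s$. Minimality gives
$$su_*+\ell(z)=U(x)\ge u_*(s^2+|z|^2)^{1/2}.$$
Letting $s\to\infty$ shows that $\ell(z)\ge0$. Inside the cone, therefore, $s_t$ has drift exactly $|u_*|/\sqrt\alpha$, and $|z_t|_L$ has drift at most $N^2/(2L)$.

For large $L$, the process $Q_t=\delta s_t-|z_t|_L$ has bounded increments, and its drift exceeds a positive constant as long as $Q_t>0$. Azuma's inequality, summed over $t$, shows that it stays positive forever with positive probability if it starts high enough. Such a starting point can be reached from the origin by irreducibility. On this event $s_t/t\to|u_*|/\sqrt\alpha$. Also $|z_t|/t\to0$, because the drift bound holds for every $L$. Hence $H=u_*^2$ and $u(x_t)\to u_*$, and Eq. (9) gives the bound on $v_-$. An irreducible chain that can escape is transient, which completes the proof of Eq. (13).

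The chain is irreducible for typical strategies if $\gamma\le1$ and Eq. (6) holds. Indeed, these conditions give $2q-1\ge(2-\sqrt\pi)\sqrt\alpha$. Let $N_\mu$ and $N'_\mu$ count the TMG and MG agents with $\xi_i^\mu\ne0$. By Hoeffding's inequality, typically
$$N_\mu-N_\mu'-|\Omega^\mu|\ge0.1\sqrt{NP}-C\sqrt{N\ln P}\ge1\quad\text{for all }\mu.$$
Whatever the MG agents do, the coins of the TMG agents can then produce either $A_t=1$ or $A_t=-1$. Every nearest-neighbor step has positive probability.

&nbsp;

We next compute $u_*$. Let $\xi$ have the law of $\xi_i$. On the unit sphere,

$$u(x)=\gamma h(x)+X(x),\qquad h(x)=\sqrt\pi\,\mathbb E|\xi\cdot x|,\qquad X(x)=\frac1{\sqrt{NP}}\sum_if_i(x),\tag{14}$$

where $f_i(x)=\omega_i\cdot x+\lambda_i(|\xi_i\cdot x|-\mathbb E|\xi\cdot x|)$. The term $\gamma h$ is the mean crowd, which carries the prefactor of Eq. (1). The term $X$ is the fluctuation frozen into the strategies.

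The variable $\xi\cdot x$ is a sum of $2P$ terms $\pm x^\mu/2$ with independent signs. Its second moment is $1/2$ and its fourth is at most $3/4$, so Hölder's inequality gives $h\ge\sqrt{\pi/6}$. The increments of $X$ have subgaussian norm at most $C|x-x'|/\sqrt P$. For $0<\delta<1$, every subset of the sphere has a $\delta$-net of size at most $(3/\delta)^P$. Dudley's entropy bound therefore gives, for all $q$ and $\theta$,

$$\mathbb E\sup|X|\le C,\qquad \mathbb E\sup_{|x-x'|\le\delta}|X(x)-X(x')|\le C\sqrt\delta.\tag{15}$$

We will show that if $\gamma\to\gamma_0$ then, for typical strategies,

$$\begin{aligned}
u_*&\le\gamma_0-\gamma_c+o(1)&&\text{for all }\gamma_0,\\
u_*&\ge\gamma_0-\gamma_c-o(1)&&\text{for }0\le\gamma_0\le\gamma_c,\\
u_*&\ge\sqrt{\pi/6}\,(\gamma_0-\gamma_c)-o(1)&&\text{for }\gamma_0\ge\gamma_c.
\end{aligned}\tag{16}$$

It suffices to prove these bounds for $\mathbb Eu_*$. Redrawing agent $i$ raises $u_*$ by at most $|f_i'(x_*)-f_i(x_*)|/\sqrt{NP}$, where $f_i'$ is the new independent copy. The matrices $(\omega_i^\mu)$ and $(\xi_i^\mu)$ have mean squared operator norm at most $CN$. The one-sided Efron–Stein inequality thus gives $\operatorname{Var}u_*\le C/P$.

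We may also replace $X$ by the centered Gaussian process $Z$ with the same covariance, which obeys Eq. (15) as well. To see this, restrict to a $\delta$-net and replace the minimum by $-(\beta P)^{-1}\ln\sum_xe^{-\beta Pu(x)}$. The error in the mean is at most $C\sqrt\delta+\beta^{-1}\ln(3/\delta)$. Now exchange the $f_i$ for their Gaussian counterparts one at a time. The term $f$ being exchanged contributes $-(\beta P)^{-1}\Lambda(\beta\sqrt\alpha)$, where $\Lambda(a)=\ln\langle e^{-af}\rangle$ and the Gibbs average $\langle\cdot\rangle$ is independent of $f$. The means of $\Lambda'(0)$ and $\Lambda''(0)$ are unchanged by the exchange. For $0\le a\le1$,
$$\mathbb E|\Lambda'''(a)|\le8\,\mathbb E\big[\langle|f|^3e^{|f|}\rangle\langle e^{|f|}\rangle\big]\le C.$$
The $N$ exchanges thus cost at most $CN(\beta P)^{-1}(\beta\sqrt\alpha)^3=C\beta^2\sqrt\alpha$. Letting $N\to\infty$, then $\beta\to\infty$, then $\delta\to0$ shows that $\mathbb Eu_*=\mathbb E\min(\gamma_0h+Z)+o(1)$.

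We will compare $Z$ with the spherical spin glass $Y$, the centered Gaussian process on the unit sphere with covariance $\zeta(x\cdot x')/P$, where

$$\zeta(c)=\frac c2+\frac r\pi\left(\sqrt{1-c^2}+c\arcsin c-1\right),\qquad \zeta''(c)=\frac r{\pi\sqrt{1-c^2}}.\tag{17}$$

The Taylor coefficients of $\zeta$ are nonnegative and $\zeta'(1)=\theta_0$, so $Y$ also obeys Eq. (15). The point $c_0=\sin\chi$ solves $\zeta'(c_0)=c_0\zeta''(c_0)$. We claim that

$$\lim_{P\to\infty}\mathbb E\max Y=c_0\sqrt{\zeta''(c_0)}+\int_{c_0}^1\sqrt{\zeta''(c)}\,dc=\gamma_c.\tag{18}$$

The second equality is the substitution $c=\sin w$. The middle expression is the one Chen and Sen obtain under full replica symmetry breaking. Their hypotheses exclude $\zeta''(1)=\infty$, so we check it by truncation.

Let $\zeta_n$ be the Taylor polynomial of $\zeta$ of degree $n\ge2$. For the process with covariance $\zeta_n/P$, Theorem 1 of Ref. [8] states [13] that the expected maximum converges to

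$$\inf_\phi\ \frac12\left[\zeta_n'(0)\phi(0)+\int_0^1\Big(\zeta_n''\phi+\frac1\phi\Big)dc\right],\tag{19}$$

where $\phi$ ranges over continuous, positive, nonincreasing, concave functions on $[0,1]$. By Sudakov–Fernique comparison with a linear process, the discarded terms change the expected maximum by at most $[\zeta'(1)-\zeta_n'(1)]^{1/2}$, which tends to zero.

The function $\phi(c)=\zeta''(\max(c,c_0))^{-1/2}+\eta$ is admissible for $\eta>0$, because $(1-c^2)^{1/4}$ is concave. Using $\zeta_n''\le\zeta''$ and letting $\eta\to0$ bounds Eq. (19) above by $\gamma_c$.

For the reverse bound, a term $c^p$ with $p\ge2$ contributes nonpositively to $\zeta'-c\zeta''$. Hence $\zeta_n'(c_0)\ge c_0\zeta_n''(c_0)$, and convexity of $\zeta_n'$ gives $\zeta_n'(c)\ge c\,\zeta_n''(c_0)$ on $[0,c_0]$. Since $\phi$ is nonincreasing, integration by parts yields
$$\zeta_n'(0)\phi(0)+\int_0^{c_0}\zeta_n''\phi\,dc\ge\zeta_n''(c_0)\int_0^{c_0}\phi\,dc.$$
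By the arithmetic-geometric mean inequality, Eq. (19) is then at least $c_0\sqrt{\zeta_n''(c_0)}+\int_{c_0}^1\sqrt{\zeta_n''}\,dc$. Monotone convergence proves Eq. (18). Applying the Cauchy–Schwarz inequality to $\gamma_c=\int_0^1\zeta''(\max(c,c_0))^{1/2}dc$ also gives

$$\gamma_c<\sqrt{\zeta'(1)}=\sqrt{\theta_0}\le1.\tag{20}$$

The comparison of $Z$ with $Y$ rests on two facts. First, let $Z_1,Z_2$ be centered Gaussian processes on a subset of the sphere, with $Z_1$ obeying Eq. (15). If the mean squared increments of $Z_1$ exceed those of $Z_2$ by at most $\eta/P$, then

$$\mathbb E\min Z_1\ge\mathbb E\min Z_2-\sqrt{\eta\ln(3/\delta)}-C\sqrt\delta.\tag{21}$$

This is the Sudakov–Fernique inequality on a $\delta$-net, after independent Gaussians of variance $\eta/(2P)$ have been added to $Z_2$.

Second, call a vector of norm at most one *flat* if all its coordinates have modulus at most $\epsilon$. For flat $z,z'$, the pair $(\xi\cdot z,\xi\cdot z')$ can be coupled to a Gaussian pair with the same covariance, with a mean square error that tends to zero uniformly as $\epsilon\to0$. This follows from Lindeberg's central limit theorem and the bound on fourth moments. Until Eq. (16) is proved, $\eta$ denotes uniform errors that vanish as $N\to\infty$ and then $\epsilon\to0$. We let $\delta\to0$ last.

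Let $G,G'$ be standard Gaussians with correlation $c$, and put $J_a(c)=\mathbb E(|a+G|-|a+G'|)^2$. Gaussian differentiation gives $J_a'(c)=-2\,\mathbb E[\operatorname{sgn}(a+G)\operatorname{sgn}(a+G')]$, and $J_a''(c)$ is $-8$ times the density of $(G,G')$ at $(-a,-a)$. Since $J_a(1)=0$ and $J_a'(1)=-2$,

$$J_a(c)=2(1-c)-\frac4\pi\int_c^1\frac{(w-c)\,e^{-a^2/(1+w)}}{\sqrt{1-w^2}}\,dw.\tag{22}$$

In particular $1-c+\frac r2J_0(c)=2[\zeta(1)-\zeta(c)]$.

The two terms of $f_i$ are uncorrelated processes, because $(\omega_i,\xi_i)$ and $(-\omega_i,\xi_i)$ have the same law. On flat unit vectors, therefore, $|h-1|\le\eta$ and the mean squared increments of $Z$ and $Y$ differ by at most $\eta/P$. By rotation invariance a minimizer of $Y$ can be taken uniform on the sphere, so it is flat with probability tending to one. Equation (21) with $Z_1=Y$ and $Z_2=Z$ now gives the first line of Eq. (16).

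For the other two lines we must include score vectors concentrated on a few patterns, which feel the binary nature of the strategies. Write a unit vector as $y+z$, where $y$ is supported on a set $I$ of at most $\epsilon^{-2}$ coordinates and $z$ is flat and supported outside $I$. Fixing $I$ and $y$ defines a *band*, on which $|z|=s=(1-|y|^2)^{1/2}$.

Round $y$ to within $\delta^2$, using a finite set and without decreasing its norm, and shrink $z$ accordingly. This shows that a family of at most $C_{\epsilon,\delta}P^{1/\epsilon^2}$ bands comes within $3\delta$ of every unit vector. By Gaussian concentration, the minimum of $\gamma_0h+Z$ over one band has subgaussian fluctuations of order $P^{-1/2}$. Taking the minimum over the family thus costs only $o(1)$, and it suffices to bound the mean on each band. If $s=0$, the band is a single point and the mean is $\gamma_0h\ge\gamma_0\sqrt{\pi/6}$, which is enough.

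For $s>0$, put $\kappa(a)=\mathbb E|a+G|/\mathbb E|G|$. Then $\kappa(0)=1$, $\kappa'(0)=0$ and $\kappa''(a)=e^{-a^2/2}$. Comparing second derivatives gives

$$1-e^{-a^2/2}\le\kappa(a)-1\le a^2/2.\tag{23}$$

Let a bar denote the average over the random offset $a=\sqrt2\,\xi\cdot y/s$, which has $\overline{a^2}=|y|^2/s^2$. On the band we have $|h-s\bar\kappa|\le\eta$ and, with $c=z\cdot z'/s^2$,

$$P\,\mathbb E[Z(y+z)-Z(y+z')]^2\le s^2\Big[1-c+\frac r2\,\overline{J_a(c)}\Big]+\eta.\tag{24}$$

For $-1\le c<w\le1$, concavity of $1-e^{-x}$ and Eq. (23) give
$$(w-c)\big(1-e^{-a^2/(1+w)}\big)\le\frac{2(w-c)}{1+w}\big(1-e^{-a^2/2}\big)\le(1-c)\,[\kappa(a)-1].$$
Inserting this in Eq. (22) yields $J_a(c)-J_0(c)\le4(1-c)[\kappa(a)-1]$. Since $r\le1$, the bracket in Eq. (24) is at most $(2\bar\kappa-1)[1-c+\frac r2J_0(c)]$.

We may therefore apply Eq. (21) with $Z_1=Z$ and $Z_2=M\,Y(z/s)$, where $M=s\sqrt{2\bar\kappa-1}$. Note that $M\le s\bar\kappa$, and that $M^2\le s^2+|y|^2=1$ by Eq. (23). Up to vanishing errors, the mean minimum over the band is at least $\gamma_0s\bar\kappa-\gamma_cM$. For $0\le\gamma_0\le\gamma_c$ this is at least $(\gamma_0-\gamma_c)M\ge\gamma_0-\gamma_c$. For $\gamma_0\ge\gamma_c$ it is at least $(\gamma_0-\gamma_c)s\bar\kappa$, and $s\bar\kappa\ge\sqrt{\pi/6}-\eta$. This proves Eq. (16).

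Theorem 2(a) now follows from Eqs. (11), (12) and (16). In part (b), Eq. (20) ensures that eventually $\gamma\le1$, so the chain is typically irreducible and Eqs. (13) and (16) apply. The bound on $H$ in part (c) follows from Eqs. (11) and (16).

&nbsp;

It remains to bound $v_+$ when $0<\gamma_0<\gamma_c$. Small predictability is not enough, since agents with nearly equal scores might switch back and forth as a crowd. We first show that such agents carry little weight.

Let $U_L$ be obtained from $U$ by replacing each $|\xi_i\cdot x|$ with $\psi_L(\xi_i\cdot x)$, where $\psi_L(a)=|a|$ for $|a|\ge L$ and $\psi_L(a)=(a^2+L^2)/(2L)$ otherwise. Put $d=\gamma_0/6$. For any $\eta>0$ there is a constant $B$, and then for any $\epsilon>0$ an integer $k$, such that the following hold with probability at least $1-\eta$ for large $N$:

(i) $|b(x)|\le B$ for all $x$.

(ii) For all $L>0$, if at least $k$ coordinates of $x$ exceed $L$ in modulus, then $\tau(x)\le\epsilon$ and $|\nabla U_L(x)-b(x)|\le\epsilon$.

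(iii) $u(y)\ge3d$ whenever $y\ne0$ has fewer than $k$ nonzero coordinates.

To prove these, consider the slabs $D=\{\xi:\xi\cdot x\in\mathcal I\}$, where $x\in\mathbb R^P$ and $\mathcal I$ is any interval. They form a class of Vapnik–Chervonenkis (VC) dimension at most $CP$, so

$$\mathbb E\sup_D\big|\#\{i:\xi_i\in D\}-N\Pr(D)\big|\le C\sqrt{NP}.\tag{25}$$

We also need, for fixed $0<p\le1$, the vector estimate

$$\limsup_{N\to\infty}\frac1{\sqrt{NP}}\,\mathbb E\sup_{D:\,\Pr(D)\le p}\Big|\sum_i\lambda_i\,\xi_i\,1_D(\xi_i)\Big|\le Cp^{1/8}.\tag{26}$$

The mean of this sum has norm at most $|\sum_i\lambda_i|\sqrt p\le C\sqrt{NPp}$. For the centered sum, test against vectors $w$ in a $\frac12$-net of the sphere of size at most $5^P$, and symmetrize with independent signs. Given the strategies, the result is a random sign sum with coefficient vectors $\big(\lambda_i(w\cdot\xi_i)1_D(\xi_i)\big)_{i\le N}$.

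Let $\rho$ be the largest norm of these vectors, and let $S\ge\rho$ be the operator norm of $(\xi_i^\mu)$. The VC covering bound, applied for each $w$ with weights $\lambda_i^2(w\cdot\xi_i)^2$, covers them by $(CS/a)^{CP}$ balls of radius $a\le S$. Dudley's bound on the conditional mean of the supremum is then
$$C\sqrt P\int_0^\rho\sqrt{\ln(CS/a)}\,da\le C\sqrt{PS\rho}.$$
For any $K>0$,
$$\rho^2\le K^2\sup_{\Pr(D)\le p}\#\{i:\xi_i\in D\}+\max_w\sum_i(w\cdot\xi_i)^2\,1_{\{|w\cdot\xi_i|>K\}}.$$
Since $\Pr(|w\cdot\xi|>a)\le2e^{-a^2}$, the exponential of half of each summand has mean at most $1+Ce^{-K^2/2}$. The last maximum therefore has mean at most $C(P+Ne^{-K^2/2})$. Taking $K=p^{-1/4}$ and using Eq. (25) gives $\mathbb E\rho^2\le N[C\sqrt p+o(1)]$. Together with $\mathbb ES^2\le CN$ and Hölder's inequality, this proves Eq. (26).

Statement (i) follows from Eq. (26) with $p=1$, from $\mathbb E|\Omega|^2=NP/2$, and from Markov's inequality. For $x$ as in (ii), the Littlewood–Offord inequality [14] gives $\Pr(|\xi\cdot x|\le L)\le C/\sqrt k$. Moreover,
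$$\operatorname{sgn}a-\psi_L'(a)=\int_0^1\big(1_{\{0<a<Lw\}}-1_{\{-Lw<a<0\}}\big)\,dw.$$
Hence (ii) follows for large $k$ from Eqs. (25) and (26) with $p=C/\sqrt k$. Finally, the unit vectors in (iii) have $a$-nets of size at most $(CP/a)^k$. On these vectors Dudley's bound gives $\mathbb E\sup|X|\le C\sqrt{k\ln P/P}\to0$. Statement (iii) follows from Eq. (14), since $h\ge\sqrt{\pi/6}>1/2$.

Now fix strategies for which (i)–(iii) hold, $u_*<0$, and $|x_t|\to\infty$ almost surely. Until Eq. (29), $o(1)$ refers to $|x|\to\infty$ with $N$ and $L$ fixed. Choose a smooth, concave, nondecreasing function $g$ with $g(a)=a$ for $a\le d$ and $g$ constant for $a\ge2d$. Put $F(x)=|x|\,g(U_L(x)/|x|)$ and $F(0)=0$. Since $U_L/|x|=u+o(1)$,
$$\nabla F\cdot b=g'(u)\,(\nabla U_L\cdot b-u^2)+u\,g(u)+o(1).$$

If fewer than $k$ coordinates of $x$ exceed $L$ in modulus, then $x$ lies within $L\sqrt P$ of a vector with fewer than $k$ nonzero coordinates, so $u(x)\ge3d-o(1)$ by (iii). Thus (ii) applies to all large $x$ with $u(x)\le2d$, and for these it gives $\nabla U_L\cdot b\ge|b|^2-B\epsilon$. Using $0\le g'\le1$ and $|b|\ge|u|$, we obtain

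$$\nabla F\cdot b\ge\begin{cases}|b|^2-B\epsilon-o(1),&u\le d,\\ d^2-B\epsilon-o(1),&u>d.\end{cases}\tag{27}$$

We give extra weight to the second region. Let $W=1+(B^2+1)/d^2$. Define $\Psi(a)=a$ for $a\le0$, let $\Psi'$ rise linearly from $1$ to $W$ on $[0,L]$, and let $\Psi'=W$ afterwards. Put $\Phi=\Psi\circ F$, and take $|x|$ large. If $u\le d$, then $\tau\le\epsilon$. If $u>d$, then $F\ge L$, so $\Psi'(F)d^2\ge B^2+1\ge|b|^2+\tau$. In both cases Eq. (27) gives

$$\nabla\Phi\cdot b\ge|b|^2+\tau-(WB+1)\epsilon-o(1).\tag{28}$$

The increments of $\Phi(x_t)$ are bounded. At large $|x|$, the local Lipschitz constant of $\nabla\Phi$ is at most $C_N/L+o(1)$, where $C_N$ does not depend on $L$. By Eq. (9), the drift of $\sqrt\alpha\,\Phi(x_t)$ is therefore at most $-\nabla\Phi\cdot b+C_N/L+o(1)$, after enlarging $C_N$.

On the other hand, $\Phi(x)\ge F(x)\ge[u_*-o(1)]\,|x|$, so Eq. (11) gives $\liminf_t\sqrt\alpha\,\Phi(x_t)/t\ge-u_*^2$. Average the drift over time, use Eqs. (9) and (28) together with $|x_t|\to\infty$, and let $L\to\infty$. We find

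$$v_+\le\nu+u_*^2+(WB+1)\epsilon\quad\text{almost surely}.\tag{29}$$

The constants $B$ and $W$ do not depend on $\epsilon$, and both $\epsilon$ and $\eta$ are arbitrary. With Eq. (16), this completes the proof of Theorem 2.

For the lower bound in Theorem 1, it is enough to consider subsequences on which $\gamma$ is bounded or $|\gamma|\to\infty$. In the first case $v_-\ge\nu\to1-\theta_0$. In the second, Eqs. (14) and (15) give $\min|u|\ge\sqrt{\pi/6}\,|\gamma|-\sup|X|\to\infty$ in probability, so $v_-$ diverges by Eq. (12). For the upper bound, changing $qN$ by one changes $\gamma$ by $O(1/\sqrt{NP})$, so every $\gamma_0$ can be approached. Apply Theorem 2(c) to a sequence of values $\gamma_0\uparrow\gamma_c$, and move along that sequence sufficiently slowly as $N$ grows. This gives Eq. (7) and proves Theorem 1.

&nbsp;

These results extend the phase diagram to negative temperature, subject to Eq. (6). By Eq. (20) and Theorem 2(c), the whole strip $0<\gamma_0<\gamma_c$ beside the cancellation curve is better than random. Its far edge is the only place where almost every run attains the minimum: for any other $\gamma_0$, including the curve $\gamma_0=0$ itself, the volatility is higher with positive probability. The best population thus keeps a small net crowd, $\sum_i\lambda_i\approx\gamma_c\sqrt{\pi NP}$, which is just large enough to offset the deepest fluctuation in the strategies. Taking $\theta=1-2\sqrt\alpha$ in Theorem 1 gives $\sigma=o(\sqrt N)$.

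Theorem 2(a) does not need Eq. (6), so it applies at $\theta=1$ to the on-line game of Ref. [7], with a fraction $q$ of majority players. Expanding Eqs. (46) and (47) of that paper as $q\uparrow1/2$ gives $\alpha_c\sim(1-2q)^2/\pi$, which predicts $H>0$ for $\gamma_0<1$. We have shown that $H=0$ for all $\gamma_0>\gamma_c\approx0.991$. Since $\alpha$ may vanish arbitrarily slowly, that line is not exact when the time average is taken first, although the discrepancy we have established is small. This says nothing about the batch calculation of Ref. [7], in which $N\to\infty$ is taken first.

The theory has limitations. We have not treated the one-point payoffs and real histories used in Ref. [3]. We give no bound on the duration of the transient, or on the size of the probability in Theorem 2(b), so a finite simulation need not show the limiting behavior. Inside the strip we have found the largest volatility that occurs with positive probability, and a typical run may lie below it.

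To conclude, for linear payoffs and random information, at infinite time and with $1\ll P\ll N$, the lowest value of $\sigma^2$ at fixed $\theta\in(1/2,1)$ is asymptotically $(1-\theta)N/4$. Crowds and anticrowds can therefore be made to cancel completely on the coin-toss scale. Mean crowd sizes give the required concentration to leading order, and the spin-glass energy of Eq. (5) gives the correction on which the cancellation depends.

&nbsp;
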